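\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pack}{\mathcal{N}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\wf}[1]{\widehat{f}_{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\tr}{tr}

\title{Understanding Why Linear Datamodels Exist\\via Data Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
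\maketitle

\begin{abstract}
When a model is retrained on random subsets of a dataset, much of the variation in its predictions is a linear function of which points were included. Existing explanations of these \emph{linear datamodels} assume that training is convex, smooth or stable. We show that, when labels are noisy, good test error is enough. Call a learner $\eta$-efficient if the optimal sample complexity for its accuracy is an $\eta$ fraction of the data it uses. We prove: (a) On any symmetric convex class of tasks with entropy exponent below $2$, the linear datamodel of \emph{every} $\eta$-efficient learner explains an $\Omega(\eta)$ fraction of the variance of retraining. This holds for most datasets, after a small random perturbation of any task in the interior of the class. (b) The dependence on $\eta$ is optimal, and the statement fails for some class at every exponent from $2$ upwards. (c) For efficient learners with outputs in the class, one attribution works for all learners and subsampling rates at once. For Gaussian random tasks the fraction explained tends to one with the efficiency.
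\end{abstract}

\section{Introduction}
\label{sec:intro}

Data attribution tries to predict how a trained model would change if its training set were different. Influence functions \citep{koh2017}, datamodels \citep{ilyas2022} and TRAK \citep{park2023} all do this by giving each training point a score and adding the scores up. \citet{ilyas2022} found that such sums predict the outputs of deep nets even when half of the data is removed at random. Nothing in the definition of a deep net suggests that this should work.

\citet{saunshi2023} placed the phenomenon in harmonic analysis. The best linear datamodel is the degree-1 Fourier part of the map from training sets to predictions, so the question is why that part is large. They showed that noise stability of the map bounds the residual, and argued informally that training should be noise stable. Two things were left open. Noise stability was an assumption. Also, their bound compares the residual with the second moment of the prediction, so it can be met by a constant datamodel. What makes datamodels useful is that they explain the \emph{variation} between training sets.

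Later work has looked inside the training algorithm. It gives accurate bounds for convex risk minimization \citep{rubinstein2026}, and for algorithms whose Taylor coefficients in the data weights decay quickly \citep{gunn2026}. Such hypotheses are hard to establish for deep learning.

This paper assumes nothing about how the learner works, only that its test error is small on a family of tasks. In this setting we prove, up to constants,
\[
\text{fraction of variance explained by the linear datamodel}\ \ \ge\ \ \frac{\text{samples needed}}{\text{samples used}} .
\]
The reason is that an accurate learner must follow the task when the task moves. To first order, a move of the task reaches the learner only through the average influences of single points. So every direction in which the learner can follow the task contributes degree-1 Fourier weight. For an efficient learner these contributions add up to a constant fraction of the test error, which in turn bounds the variance.

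\subsection{Conceptual framework (learners and tasks)}
\label{subsec:framework}

Inputs $u$ are drawn from a distribution $P$ on a standard Borel space. Predictors are elements of $H=L^2(P;\R^q)$, so the squared norm $\|\cdot\|^2$ averages over test inputs. A \emph{task} is a bounded function $t\in H$. Given $u$, the label $y\in\R^q$ has density $\exp(y\cdot t(u)-A(t(u)))$ with respect to a fixed measure, where $A$ is finite and $\nabla^2A\preceq J\,I$ on $\R^q$. This covers \emph{Gaussian regression}, where $q=1$ and $y$ is $t(u)$ plus standard Gaussian noise ($J=1$). It also covers classification, where $t$ is the true margin ($J=1/4$) or vector of logits ($J=1/2$).

A \emph{pool} $D=(z_1,\dots,z_N)$ consists of independent examples $z_i=(u_i,y_i)$ from the task. A training set is a vector $x\in\{\pm1\}^N$ with independent coordinates, where $x_i=1$ has probability $p\in(0,1)$ and means that $z_i$ is used. We write $\bar x_i=(1+x_i)/2$ and $n=pN$.

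A \emph{learner} is any measurable map from finite sequences of examples to a bounded subset of $H$. The size of that subset appears in none of our bounds, and the learner may depend on $N$ and $p$. Its output on the training set $x$ is $f_D(x)$, or $f(x)$ for short. As in \citet{saunshi2023}, training randomness is averaged out, which can only lower the risk
\[
\Risk(t)=\E_{D}\,\E_x\,\|f_D(x)-t\|^2 .
\]
The \emph{quality} $Q(D)\in[0,1]$ is the fraction of the variance of $f_D(x)$, for the fixed pool $D$, that is explained by the best datamodel $\theta_0+\sum_i\theta_i\bar x_i$ with $\theta_i\in H$. Our results are as follows.
\begin{enumerate}[leftmargin=*]
\item Every learner with data efficiency $\eta$ has $Q\gtrsim(1-p)\eta$ for most pools, on most tasks near any given interior task (Theorem~\ref{thm:main}). This holds on all symmetric convex classes with entropy exponent $\gamma<2$, and on H\"older classes of any smoothness.
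\item The order $\eta$ cannot be improved on any uniformly bounded class in Gaussian regression. The threshold $\gamma=2$ is exact (Theorem~\ref{thm:tight}).
\item An attribution of the form ``residual times kernel similarity'', which depends neither on the learner nor on $p$, correlates with retraining for every efficient learner with outputs in the class (Theorem~\ref{thm:universal}).
\item For tasks drawn from a log-concave prior the bound holds on average with explicit constants. For Gaussian priors the quality is at least $(1-p)\eta/(1-p\eta)$ (Theorem~\ref{thm:priors}).
\end{enumerate}

\subsection{Other related work}

\citet{koh2019}, \citet{giordano2019} and \citet{rubinstein2026} bound the error of influence functions using curvature and smoothness of the training objective. \citet{tong2026} analyze TRAK, and \citet{cui2026} finds the distribution of leave-one-out influences for convex estimators under Gaussian design. These results concern particular estimators and are far more precise than ours where they apply. We know of no earlier finite-sample lower bound on datamodel quality that holds for arbitrary learners and assumes only accuracy.

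The classical ancestor of our result is the theorem that asymptotically efficient estimators in regular parametric models are asymptotically linear \citep{hajek1972}. It needs the exact optimal constant, whereas we allow any constant and infinite-dimensional classes. Theorem~\ref{thm:priors}(b) is closest to this tradition. Its proof is the van Trees argument \citep{gill1995} with the remainder kept, and its benchmark is the lower bound of \citet{opper1999}.

\citet{low1995} and \citet{derumigny2023} show that small bias forces large variance for linear functionals, Sobolev balls and other models. The latter also observe that bias and variance need not balance in sparse models, which is the idea behind our example for $\gamma\ge2$. \citet{chakraborty2026} bound the accuracy of estimators that are stable on every dataset. We need a lower bound on one Fourier level, on typical datasets and for general convex classes.

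Lemma~\ref{lem:score} is a form of the fingerprinting lemma, or score attack, from differential privacy \citep{dwork2015,kamath2022,cai2023}. The link between Gaussian width and the projection of a Gaussian vector onto a convex set is developed by \citet{chatterjee2014} and \citet{pathak2026}. What we add is the use of that projection as a distribution over tasks, and the use of the degree-2 Fourier weight to pass from an average to individual pools.

\section{Harmonic analysis, datamodels and changes of task}
\label{sec:fourier}

This section relates the Fourier coefficients of $f$ to two operations: deleting a point from the pool, and moving the task.

\subsection{Preliminaries: harmonic analysis}

Let $\phi_i(x)=(\bar x_i-p)/\sqrt{p(1-p)}$ and $\phi_S=\prod_{i\in S}\phi_i$. These functions form an orthonormal basis \citep{odonnell2014}, so $f=\sum_S\wf{S}\phi_S$ with $\wf S\in H$. Put
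\[
B_j=\sum_{|S|=j}\|\wf S\|^2,\qquad V=\sum_{j\ge1}B_j,\qquad \beta=\frac p{1-p}.
\]
The best datamodel has $\theta_i=\wf{\{i\}}/\sqrt{p(1-p)}$ and residual $V-B_1$ \citep{saunshi2023}. Hence
\begin{equation}
\label{eq:basic}
Q=B_1/V,\qquad \Risk(t)=\E\|\wf\emptyset-t\|^2+\E V ,
\end{equation}
with the convention that $Q=0$ if $V=0$. We write $\ball(r)$ for the closed ball of radius $r$ in $H$, and $\Pi_K$ for the nearest-point projection onto a closed convex set $K$. This projection is $1$-Lipschitz.

\subsection{Deleting a point}

Let $f^{(i)}(x)=f(x|_{i\to-1})$. This function does not depend on $z_i$.

\begin{proposition}[Effect of deletion]
\label{prop:delete}
We have $\wf\emptyset-\widehat{f^{(i)}}_\emptyset=\sqrt\beta\,\wf{\{i\}}$, and
\[
\sum_{i=1}^N\Big(\sqrt{B_1(f)}-\sqrt{B_1(f^{(i)})}\Big)^2\le B_1+2\beta B_2\le\frac{2V}{1-p}.
\]
\end{proposition}

Thus the norm of the datamodel is stable under deletion of a typical point, however unstable the learner is.

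\subsection{Moving the task}

Let $W\subset H$ be a finite-dimensional space of bounded functions. The \emph{residual} of the $i$-th example is $\xi_i=y_i-\nabla A(t(u_i))$. Its \emph{score} $s_i\in W$ is defined by $\ip{s_i}{a}=\xi_i\cdot a(u_i)$ for $a\in W$. Given the task, the scores are independent and satisfy
\begin{equation}
\label{eq:score}
\E s_i=0,\qquad \E\ip{s_i}{a}^2\le J\|a\|^2\quad(a\in W),
\end{equation}
because $y_i$ has conditional mean $\nabla A(t(u_i))$ and covariance $\nabla^2A(t(u_i))$.

\begin{lemma}[Score identity]
\label{lem:score}
Let $g$ be a standard Gaussian vector in $W$, and let $\Delta:W\to W$ be Lipschitz with symmetric Jacobian $\Gamma=\Gamma(g)$ almost everywhere. Given $g$, draw $D$ from the task $t_0+\Delta(g)$. Then every bounded measurable $\Psi(D)\in W$ satisfies
\[
\E\ip{\Psi}{g}=\sum_{i=1}^N\E\ip{\Psi-\Psi^{(i)}}{\Gamma s_i},
\]
where $\Psi^{(i)}\in W$ is any bounded measurable function of the examples other than $z_i$.
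\end{lemma}

The left side is large if $\Psi$ tracks the task, and the right side can be large only if single points have influence. Both results are proved in Appendix~\ref{apx:fourier}.

\section{Data efficiency and quality of linear datamodels}
\label{sec:main}

\begin{definition}
A \emph{task class} is a convex set $\T$ of tasks with $\T=-\T$. Let $\Pack(\rho)$ be the largest size of a $\rho$-separated subset of $\T$. The class has \emph{exponent} $\gamma>0$ if $\log\Pack(\rho)\asymp\rho^{-\gamma}$ as $\rho\to0$. It \emph{contains cubes} if, for all small $\rho$, there are $d\gtrsim\rho^{-\gamma}$ orthonormal functions $e_j$ such that $\rho\, d^{-1/2}\sum_{j\le d}\pm e_j\in\T$ for all choices of signs. A learner with risk at most $\eps^2$ on every task in $\T$ has \emph{data efficiency}
\[
\eta=\frac{\eps^{-2-\gamma}}{Jn}.
\]
\end{definition}

The name comes from a theorem of \citet{yang1999}. In Gaussian regression on a uniformly bounded class of exponent $\gamma$, the minimax risk with $m$ examples is of order $m^{-2/(2+\gamma)}$. So $\eps^{-2-\gamma}$ examples are necessary and sufficient for risk $\eps^2$, up to constants, and rate-optimal learners are those with $\eta\asymp1$. The condition $\gamma<2$ says that the optimal risk decays faster than $m^{-1/2}$.

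\subsection{Why must an accurate learner have a linear datamodel?}

Accuracy on a single task $t_0$ implies nothing, since a learner could ignore the content of the data and output $t_0$ plus a small multiple of the parity of $x$. We therefore perturb the task at random, by an amount comparable to the learner's own error.

\begin{theorem}[Efficiency forces linearity]
\label{thm:main}
Let $\T$ be a task class of exponent $\gamma$, and suppose that $\gamma<2$ or that $\T$ contains cubes. For every $\delta\in(0,1)$ there are $c,C,\eps_0>0$, depending only on $\T$ and $\delta$, such that for each $\eps\le\eps_0$ there is a random $\Delta\in\delta\T$ with $\|\Delta\|\le C\eps$ and the following property.

Take any $N$, any $p$, any $t_0\in(1-\delta)\T$, and any learner with risk at most $\eps^2$ on $\T$. If the pool is drawn from the task $t_0+\Delta$, then
\[
\Pr\big[\,Q(D)\ge c\,(1-p)\,\eta\,\big]\ \ge\ 1-\delta-\frac{C\,\eps^{\gamma/2}}{\sqrt p\,(1-p)\,\eta},
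\qquad
\E B_1\ \ge\ c\,(1-p)\,\eta\,\eps^2\ \ge\ c\,(1-p)\,\eta\,\E V .
\]
\end{theorem}

For fixed $p$, the last term in the probability vanishes as long as $\eta\gg\eps^{\gamma/2}$. The perturbation does not depend on the learner, on $t_0$ or on $p$. The conclusion also passes to single test inputs: those whose own datamodel has quality at least $Q/2$ carry at least a $Q/2$ fraction of the variance.

\begin{example}[Two-layer nets]
Let $\T$ be the closed symmetric convex hull of normalized ReLU units on the unit ball of $\R^m$, with $m\ge2$ and uniform inputs. Its exponent is $\gamma=2m/(m+3)<2$ \citep{siegel2024}. Kernel methods are suboptimal for such targets \citep{parhi2023}. Nevertheless, for fixed $p$ every rate-optimal learner has a linear datamodel of constant quality.
\end{example}

\begin{example}[Deep nets]
A H\"older ball of smoothness $\alpha$ on $[0,1]^m$, with uniform inputs, has exponent $\gamma=m/\alpha$. It contains cubes made of disjoint bumps. In Gaussian regression, least squares over suitable sparse deep ReLU nets has risk $O(n^{-2/(2+\gamma)}\log^3n)$ on this class \citep{schmidt2020}. So for fixed $p$ its datamodel has $Q\ge1/\mathrm{polylog}(n)$ with probability $1-\delta-o(1)$. This holds for every measurable way of choosing a global minimizer of the nonconvex training loss.
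\end{example}

Theorem~\ref{thm:main} follows from a local inequality with no assumption on entropy. Let $K\subset W\cap\ball(r)$ be compact and convex, with $0\in K$ and $K\ne\{0\}$. For a standard Gaussian $g\in W$, define
\begin{equation}
\label{eq:defs}
w=\E\sup_{a\in K}\ip ag,\qquad
\omega=\E\sup_{a\in(K-K)\cap\ball(\eps)}\ip ag,\qquad
k=\frac{w^2}{r^2},\qquad
\Delta=\Pi_K\Big(\frac{r^2}{w}\,g\Big).
\end{equation}
Here $w$ is the Gaussian width of $K$, and $k$ is its effective dimension. The local width $\omega$ measures how much of $K$ can be hidden inside an error of size $\eps$.

\begin{theorem}[Local form]
\label{thm:local}
Let $t_0$ be any task, and let a learner satisfy $\E\Risk(t_0+\Delta)\le\eps^2$. Draw $D$ from $t_0+\Delta$. Then for every $b>0$,
\begin{align}
\E B_1&\ge\Big(\frac12-\frac{\sqrt2\,(\omega+\eps)}{w}\Big)_+^2\,\frac{(1-p)k}{Jn},\label{eq:localmean}\\
\Pr\Big[B_1\le b^2\,\frac{(1-p)k}{Jn}\Big]&\le 2b+\frac{3(\omega+\eps)}{w}+\frac2{\sqrt k}+\frac{3\,\eps\, r\,Jn}{b\sqrt p\,(1-p)\,k^{3/2}} .\label{eq:localprob}
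\end{align}
\end{theorem}

\begin{proof}[Proof sketch]
The perturbation is aligned with $g$, in that $\E\ip\Delta g\ge w/2$, and its Jacobian satisfies $\E\|\Gamma\|_F^2\le r^2$. The projected average prediction $G=\Pi_K(\wf\emptyset-t_0)$ differs from $\Delta$ by a short vector in $K-K$. So it is also aligned with $g$, up to an error of order $\omega+\eps$. By Lemma~\ref{lem:score} and Proposition~\ref{prop:delete}, $\E\ip Gg\le r\sqrt{\beta NJ\,\E B_1}$. This gives \eqref{eq:localmean}.

For \eqref{eq:localprob} we multiply $G$ by a Lipschitz cutoff that selects the pools on which $B_1$ is small. The second part of Proposition~\ref{prop:delete} shows that the cutoff has little influence of its own. If the selected pools were common, the product would be aligned with $g$ while having small influences, contradicting Lemma~\ref{lem:score}.
\end{proof}

When $\gamma<2$, the width of $\T$ at scale $r$ is of order $r^{1-\gamma/2}$, which increases with $r$. Taking $r$ to be a large multiple of $\eps$ then makes $\omega/w$ small and gives $k\gtrsim\eps^{-\gamma}$. The full proofs are in Appendix~\ref{apx:main}.

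\subsection{Limits of what accuracy can imply}

\begin{theorem}[Optimality]
\label{thm:tight}
Consider Gaussian regression and fix $p$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every uniformly bounded task class of exponent $\gamma$ there are $c,C>0$ such that the following holds. For all small $\eps$ and all $N$ with $\eta\le c$, some learner has risk at most $\eps^2$ and $\E Q\le C\eta$ on every task in the class.
\item For every $\gamma\ge2$ there are a uniformly bounded task class $\T$ of exponent $\gamma$ and a learner with risk $O(n^{-2/(2+\gamma)})$ on $\T$ such that $\sup_{t\in\T}\E Q\to0$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

So for $\gamma<2$ the quality that efficiency $\eta$ guarantees is exactly of order $\eta$. From $\gamma=2$ onwards, even rate-optimality guarantees nothing without more structure, such as cubes. The proof is in Appendix~\ref{apx:main}.

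\section{Understanding transfer across learners and subsampling rates}
\label{sec:transfer}

\citet{saunshi2023} ask why the behavior of training at $p=0.5$ should resemble its behavior at $p=0.6$. Our argument suggests that part of the datamodel is fixed by the task, and is therefore shared by all efficient learners at all rates.

\subsection{One attribution for all efficient learners}

Let $\Gamma$ be the Jacobian of the perturbation \eqref{eq:defs} used in Theorem~\ref{thm:main}. It is positive semidefinite, so it defines a kernel $\Gamma(u,u')$ on inputs. Assign to the $i$-th point the attribution
\[
(\Gamma s_i)(u)=\Gamma(u,u_i)\,\xi_i .
\]
This is the residual of the point times its similarity to the test input, the same form as the scores of TRAK. It depends on the task and on $g$, but on neither the learner nor $p$.

\begin{theorem}[A common datamodel]
\label{thm:universal}
In the setting of Theorem~\ref{thm:main}, suppose that $\T$ contains cubes or that the learner's outputs lie in $\T$. Then $L(x)=\sum_i\phi_i(x)\,\Gamma s_i$ satisfies
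\[
\frac{\E\ip{f(x)-\wf\emptyset}{L(x)}}{\sqrt{\E V\cdot\E\|L(x)\|^2}}\ \ge\ \sqrt{c\,(1-p)\,\eta},
\]
where $c>0$ depends only on $\T$ and $\delta$.
\end{theorem}

\subsection{Random tasks and explicit constants}

The perturbation above was built for the proof. For natural distributions over tasks we get explicit constants. In this subsection the risk is averaged over the task, and $\bar Q=\E B_1/\E V$.

\begin{theorem}
\label{thm:priors}
Let $t=t_0+\Delta$ with $\Delta$ random in $W$, and take any learner.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose that $\Delta$ has a log-concave density and that the risk is at most $\eps^2$, where $\eps>0$. Suppose also that every estimator of $\Delta$ from $\Delta+g/\sqrt{Jm}$, with $g$ an independent standard Gaussian in $W$, has mean squared error at least $4\eps^2$. Then $\bar Q\ge(1-p)\,m/n$.
\item In Gaussian regression, let $\Delta=\sum_j\sqrt{v_j}\,g_je_j$, where the $e_j$ are an orthonormal basis of $W$, $v_j>0$, and the $g_j$ are independent standard Gaussians. Put $\Err(m)=\sum_j(v_j^{-1}+m)^{-1}$. If the risk is at most $\Err(\eta n)$ for some $\eta\in(0,1]$, then
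\begin{equation}
\label{eq:sharp}
\bar Q\ \ge\ \frac{(1-p)\,\eta}{1-p\,\eta}.
\end{equation}
Moreover, with $\theta_i^\circ=\xi_i\sum_j(v_j^{-1}+n)^{-1}e_j(u_i)\,e_j$, the best datamodel $\theta$ of any learner satisfies
\begin{equation}
\label{eq:rigid}
\E[V-B_1]+p(1-p)\sum_{i=1}^N\E\|\theta_i-\theta_i^\circ\|^2\ \le\ \E\Risk(t)-\Err(n).
\end{equation}
\end{enumerate}
\end{theorem}

The benchmark in both parts is the usual white noise idealization of $m$ examples. In (b), the posterior mean has risk close to $\Err(n)$ whenever the empirical second moments of the $e_j$ concentrate. At $p=1/2$, any learner with efficiency $0.9$ has a datamodel that explains more than $81\%$ of its variance.

By \eqref{eq:rigid}, all nearly optimal learners have nearly the same datamodel $\theta^\circ$. This datamodel varies slowly with $p$. Passing from $p$ to $p'>p$ multiplies each weight $(v_j^{-1}+n)^{-1}$ by a factor in $[p/p',1]$. By the Kantorovich inequality, the cosine between the two versions of $\theta^\circ$ is at least $2\sqrt{pp'}/(p+p')$. For $p=0.5$ and $p'=0.6$ this exceeds $0.995$. Proofs for this section are in Appendix~\ref{apx:transfer}.

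\section{Conclusion}

On a broad range of tasks with noisy labels, a learner cannot use its data efficiently without having a linear datamodel. No property of the architecture or the optimizer is needed, and the dependence on efficiency is optimal.

There are three limitations. We do not show that any practical training pipeline is efficient on natural data. The constant in Theorem~\ref{thm:main} may be small, and we obtain quality near one only for Gaussian priors. Finally, the argument needs finite Fisher information, so it says nothing about noiseless labels. It would be interesting to know whether accuracy also forces linearity in that case, and what it implies for deletions chosen by an adversary.

\appendix
\section{Omitted proofs}

We use the following standard facts, where $g$ is a standard Gaussian vector in $W$.
\begin{itemize}[leftmargin=*]
\item \emph{Integration by parts.} If $X:W\to W$ is Lipschitz, then $\E\ip{X(g)}g=\E\tr\nabla X(g)$.
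\item \emph{Poincar\'e inequality} \citep{brascamp1976}. Under a density equal to $e^{-\tau\|a\|^2/2}$ times a log-concave function, every Lipschitz $h$ has $\operatorname{Var}h\le\E\|\nabla h\|^2/\tau$.
\item \emph{Sudakov's and Dudley's inequalities} \citep{vershynin2018}. If $T\subset W$ has packing numbers $\Pack_T$, then for every $\rho>0$, with absolute constants,
\[
c\rho\sqrt{\log\Pack_T(\rho)}\le\E\sup_{a\in T}\ip ag\le C\int_0^{\operatorname{diam}T}\sqrt{\log\Pack_T(\rho')}\,d\rho' .
\]
The upper bound also holds for $T\subset H$, because projecting onto $W$ does not increase distances.
\end{itemize}
Throughout we write $\Lambda^2=\beta NJ=Jn/(1-p)$.

\subsection{Proofs for Section~\ref{sec:fourier}}
\label{apx:fourier}

\begin{proof}[Proof of Proposition~\ref{prop:delete}]
We have $\phi_i=-\sqrt\beta$ when $x_i=-1$. So the coefficient of $f^{(i)}$ at $S$ is $\wf S-\sqrt\beta\,\wf{S\cup\{i\}}$ if $i\notin S$, and zero otherwise. The case $S=\emptyset$ is the first claim. The triangle inequality for the vectors of degree-1 coefficients gives
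\[
\Big(\sqrt{B_1(f)}-\sqrt{B_1(f^{(i)})}\Big)^2\le\|\wf{\{i\}}\|^2+\beta\sum_{j\ne i}\|\wf{\{i,j\}}\|^2 .
\]
Sum over $i$ and use $\max(1,2\beta)\le2/(1-p)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
For $a\in W$, let $M(a)$ be the mean of $\Psi(D)$ under the task $t_0+a$. The likelihood of $D$ relative to the task $t_0$ is
\[
\prod_i\exp\big(y_i\cdot a(u_i)-A(t_0(u_i)+a(u_i))+A(t_0(u_i))\big).
\]
The functions $t_0$ and $a$ are bounded, and labels have all exponential moments because $A$ is finite. We may therefore differentiate under the expectation:
\begin{equation}
\label{eq:deriv}
M'(a)\,a'=\sum_i\E\big[\Psi\,\ip{s_i}{a'}\big]\qquad(a'\in W).
\end{equation}
By \eqref{eq:score}, $\|M'(a)\|_{\mathrm{op}}\le\sqrt{NJ}\sup\|\Psi\|$, so $M\circ\Delta$ is Lipschitz. Integration by parts gives
\[
\E\ip\Psi g=\E\ip{M(\Delta(g))}{g}=\E\tr\big(M'(\Delta(g))\,\Gamma\big)=\sum_i\E\ip\Psi{\Gamma s_i}.
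\]
Finally, $\E\ip{\Psi^{(i)}}{\Gamma s_i}=0$, since $s_i$ has mean zero given $g$ and the other examples.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}
\label{apx:main}

We begin with two geometric lemmas. Let $\lambda=r^2/w=r/\sqrt k$, so that $\Delta=\Pi_K(\lambda g)$.

\begin{lemma}
\label{lem:proj}
The Jacobian $\Gamma$ of $\Delta$ is almost everywhere symmetric, with $0\preceq\Gamma\preceq\lambda I$ and $\E\|\Gamma\|_F^2\le r^2$. Also $\E\ip\Delta g\ge w/2$, and every random variable $\chi\in[0,1]$ satisfies $\E[\chi\ip\Delta g]\ge\frac w2\E\chi-r$.
\end{lemma}
\begin{proof}
The point $\Delta$ is the unique maximizer of $\ip ag-\|a\|^2/(2\lambda)$ over $a\in K$. The maximum value is a convex function of $g$ with gradient $\Delta$, and $\Delta$ is $\lambda$-Lipschitz. Hence $\Gamma$ is symmetric with eigenvalues in $[0,\lambda]$ almost everywhere. Integration by parts gives
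\[
\E\|\Gamma\|_F^2\le\lambda\,\E\tr\Gamma=\lambda\,\E\ip\Delta g\le\lambda w=r^2 .
\]
Let $h(g)=\sup_{a\in K}\ip ag$. The maximizing property gives $\ip\Delta g\ge h-r^2/(2\lambda)=w/2+(h-w)$. The function $h$ has mean $w$ and is $r$-Lipschitz, so $\E|h-w|\le r$ by the Poincar\'e inequality. The last two claims follow.
\end{proof}

\begin{lemma}
\label{lem:error}
Let $T\subset H$ be symmetric and convex, and put $\omega_T=\E\sup_{a\in T\cap\ball(\eps)}\ip ag$. If $X\in T$ is random, possibly dependent on $g$, and $\E\|X\|^2\le\eps^2$, then $\E|\ip Xg|\le\sqrt2\,(\omega_T+\eps)$.
\end{lemma}
\begin{proof}
Let $h_T(g)$ be the supremum in the definition of $\omega_T$. It is $\eps$-Lipschitz, so $\E h_T^2\le\omega_T^2+\eps^2$. Shrinking $X$ into $\ball(\eps)$ shows that $|\ip Xg|\le\max(1,\|X\|/\eps)\,h_T(g)$. Since $\E\max(1,\|X\|/\eps)^2\le2$, the Cauchy--Schwarz inequality finishes the proof.
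\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $t=t_0+\Delta$ and $G=\Pi_K(\wf\emptyset-t_0)$. Define $G^{(i)}$ in the same way from $f^{(i)}$. Because $\Delta\in K$, we have $\|G-\Delta\|\le\|\wf\emptyset-t\|$, and so $\E\|G-\Delta\|^2\le\eps^2$ by \eqref{eq:basic}. Lemma~\ref{lem:error} with $T=K-K$ gives
\begin{equation}
\label{eq:err}
\E|\ip{G-\Delta}g|\le\sqrt2\,(\omega+\eps).
\end{equation}
Proposition~\ref{prop:delete}, together with \eqref{eq:score} and Lemma~\ref{lem:proj}, gives
\begin{equation}
\label{eq:two}
\sum_i\|G-G^{(i)}\|^2\le\beta B_1,\qquad \sum_i\E\|\Gamma s_i\|^2\le NJ\,\E\|\Gamma\|_F^2\le NJr^2 .
\end{equation}

\textbf{Proof of \eqref{eq:localmean}.} Apply Lemma~\ref{lem:score} to $\Psi=G$. Bound the left side from below with Lemma~\ref{lem:proj} and \eqref{eq:err}, and the right side from above with Cauchy--Schwarz and \eqref{eq:two}:
\[
\frac w2-\sqrt2\,(\omega+\eps)\le\E\ip Gg=\sum_i\E\ip{G-G^{(i)}}{\Gamma s_i}\le r\Lambda\sqrt{\E B_1}.
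\]
Substituting $w=r\sqrt k$ gives the claim.

\textbf{Proof of \eqref{eq:localprob}.} Let $\ell=b\sqrt k/\Lambda$, so that the event in question is $\{B_1\le\ell^2\}$. Define
\[
\chi=\min\Big\{1,\big(2-\sqrt{B_1}/\ell\big)_+\Big\},
\]
and define $\chi^{(i)}$ in the same way from $f^{(i)}$. Then $\Pr[B_1\le\ell^2]\le\E\chi$ and $\chi^2B_1\le\ell^2$. By Proposition~\ref{prop:delete} and $\E V\le\eps^2$,
\begin{equation}
\label{eq:cut}
\sum_i\E(\chi-\chi^{(i)})^2\le\frac{2\eps^2}{(1-p)\,\ell^2}.
\end{equation}
Apply Lemma~\ref{lem:score} with $\Psi=\chi G$ and $\Psi^{(i)}=\chi^{(i)}G^{(i)}$:
\begin{equation}
\label{eq:split}
\E[\chi\ip Gg]=\sum_i\E\big[\chi\ip{G-G^{(i)}}{\Gamma s_i}\big]+\sum_i\E\big[(\chi-\chi^{(i)})\ip{G^{(i)}}{\Gamma s_i}\big].
\end{equation}
By Cauchy--Schwarz and \eqref{eq:two}, the first sum is at most $\sqrt{\beta\,\E[\chi^2B_1]}\cdot\sqrt{NJ}\,r\le\ell\Lambda r=bw$.

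For the second sum, condition on $g$ and on the examples other than $z_i$. This fixes $G^{(i)}$ and $\Gamma$, so \eqref{eq:score} gives
\[
\E\ip{G^{(i)}}{\Gamma s_i}^2\le J\,\E\|\Gamma G^{(i)}\|^2\le J\lambda^2r^2 .
\]
By Cauchy--Schwarz and \eqref{eq:cut}, the second sum is at most
\[
\frac\eps\ell\sqrt{\frac{2NJ}{1-p}}\;\lambda r=\sqrt{\frac2p}\;\frac{\eps\Lambda\lambda r}{\ell}=\sqrt{\frac2p}\;\frac{\eps\, r\Lambda^2}{b\,k^{3/2}}\;w .
\]
By Lemma~\ref{lem:proj} and \eqref{eq:err}, the left side of \eqref{eq:split} is at least $\frac w2\E\chi-r-\sqrt2(\omega+\eps)$. Combine the three estimates, divide by $w/2$, and use $2\sqrt2<3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Constants in this proof depend only on $\T$ and $\delta$. Put $r=C_0\eps$, with $C_0\ge1$ chosen below. For small $\eps$ we construct $K\subset\delta\T\cap\ball(r)$, with $W$ its span, such that
\begin{equation}
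\label{eq:goal}
\frac{3(\omega+\eps)}w\le\frac\delta4,\qquad k\ge c_0\,\eps^{-\gamma}.
\end{equation}

\textbf{Case 1: $\T$ contains cubes.} Take $d\gtrsim r^{-\gamma}$ functions $e_j$ from the definition at scale $r$, and let $K=\{\sum_ja_je_j:|a_j|\le\delta r/\sqrt d\}$. Then $w=\sqrt{2/\pi}\,\delta r\sqrt d$ and $\omega\le\omega_H\le\eps\sqrt d$. So \eqref{eq:goal} holds for large $C_0$.

\textbf{Case 2: $\gamma<2$ and $\T$ does not contain cubes.} Suppose $c_1\rho^{-\gamma}\le\log\Pack(\rho)\le c_2\rho^{-\gamma}$ for small $\rho$, and fix $\kappa\ge1$ with $c_1\kappa^\gamma\ge c_2+1$. The class is covered by $\Pack(r)$ balls of radius $r$ with centers in $\T$. It also contains an $(r/\kappa)$-separated set of size $\Pack(r/\kappa)$. So one of the balls, with center $t_1$, contains $(r/\kappa)$-separated tasks $a_1,\dots,a_M\in\T$ with $\log M\ge r^{-\gamma}$.

Let $K$ be the convex hull of $0$ and the points $\frac\delta2(a_j-t_1)$. Symmetry and convexity give $K\subset\delta\T\cap\ball(r)$. Sudakov's inequality gives $w\ge c_3r^{1-\gamma/2}$. Since $K-K\subset2\T$ and $\gamma<2$, Dudley's inequality gives
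\[
\omega\le\omega_{2\T}\le C\int_0^{2\eps}\sqrt{\log\Pack(\rho/2)}\,d\rho\le C_3\,\eps^{1-\gamma/2}.
\]
Neither $c_3$ nor $C_3$ depends on $C_0$. For $\eps\le1$ we get $(\omega+\eps)/w\le(C_3+1)/(c_3C_0^{1-\gamma/2})$ and $k\ge c_3^2r^{-\gamma}$. So \eqref{eq:goal} again holds for large $C_0$.

\textbf{Conclusion.} Define $\Delta$ by \eqref{eq:defs}. By convexity $t_0+\Delta\in\T$, so Theorem~\ref{thm:local} applies. We have $k/(Jn)\ge c_0\eta\eps^2$, and \eqref{eq:localmean} gives $\E B_1\ge c_0(1-p)\eta\eps^2/16$.

Now use \eqref{eq:localprob} with $b=\delta/8$. For small $\eps$, each of its first three terms is at most $\delta/4$. The fourth is at most a constant times
\[
\frac{\eps^{2}\,Jn\,\eps^{3\gamma/2}}{\sqrt p\,(1-p)}=\frac{\eps^{\gamma/2}}{\sqrt p\,(1-p)\,\eta}.
\]
By Markov's inequality, $\Pr[V>4\eps^2/\delta]\le\delta/4$. Outside these bad events, $Q=B_1/V\ge c_0\delta^3(1-p)\eta/256$.
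\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Constants here may depend on $p$ and the class. In both parts we build a learner $f^0$ with risk at most $\eps^2/4$ and small variance, and then set
\[
f(x)=f^0(x)+\tfrac\eps2\,\psi(x)\,e,\qquad\psi(x)=(-1)^{\sum_i\bar x_i},
\]
where $e\in H$ is a unit vector. The risk of $f$ is at most $\eps^2$. For large $N$,
\[
V(\psi)=1-(1-2p)^{2N}\ge\tfrac14,\qquad B_1(\psi)=4Np(1-p)(1-2p)^{2N-2}\le C/n .
\]
Both $\sqrt{B_1}$ and $\sqrt V$ are seminorms, and $B_1\le V$. If $\sqrt{V(f^0)}\le\eps/8$, then $\sqrt{V(f)}\ge\eps/8$, and so $\sqrt Q\le8\sqrt{V(f^0)}/\eps+4\sqrt{B_1(\psi)}$. Otherwise the last inequality is trivial. Hence
\begin{equation}
\label{eq:junk}
\E Q\le C\big(\operatorname{Var}(f^0)/\eps^2+1/n\big),
\end{equation}
where $\operatorname{Var}(f^0)\ge\E V(f^0)$ is the total variance over $D$ and $x$.

\textbf{Proof of (a).} By the theorem of \citet{yang1999} quoted in Section~\ref{sec:main}, some estimator with bounded outputs has risk at most $\eps^2/16$ using $m=O(\eps^{-2-\gamma})$ examples. Then $m/n=O(\eta)$, so $n\ge4m$ if $c$ is small.

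If the training set has at least $n/2$ examples, let $f^0$ average this estimator over $\nu=\lfloor n/(2m)\rfloor$ disjoint blocks of $m$ examples. Otherwise let $f^0=0$; this has probability at most $e^{-n/8}\le8/n=8\eta\eps^{2+\gamma}$. Given any $x$ of the first kind, $f^0$ has the same mean, variance at most $\eps^2/(16\nu)$, and risk at most $\eps^2/16$. So for small $\eps$ its risk is at most $\eps^2/4$, and $\operatorname{Var}(f^0)=O(\eta\eps^2)$. Now apply \eqref{eq:junk} and $1/n\le\eta$.

\textbf{Proof of (b).} Let $e_3,e_4,\dots$ be orthonormal functions with values $\pm1$, for instance Rademacher functions on $[0,1]$. Put $a_j=(\log j)^{-1/\gamma}\le1$, and let $\T$ be the convex hull of the functions $\pm a_je_j$. A task $t=\sum_jt_je_j$ in $\T$ has $\sum_j|t_j|/a_j\le1$, so it is bounded by $1$.

\emph{Entropy.} The functions $a_je_j$ with $j\le\exp(\rho^{-\gamma})$ are $\rho$-separated, so $\log\Pack(\rho)\gtrsim\rho^{-\gamma}$. For the upper bound, dropping the coordinates with $a_j<\rho/4$ moves each task by at most $\rho/4$. Since $\E\sup_j|g_j|/\sqrt{\log j}<\infty$ and $\gamma\ge2$, the truncated class has Gaussian width
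\[
\E\max_{a_j\ge\rho/4}a_j|g_j|\le C\max_{a_j\ge\rho/4}a_j^{1-\gamma/2}=O(\rho^{1-\gamma/2}).
\]
Sudakov's inequality at separation $\rho/2$ gives $\log\Pack(\rho)=O(\rho^{-\gamma})$.

\emph{The learner.} Write $n^{-1}\sum_i\bar x_iy_ie_j(u_i)=t_j+\zeta_j$. The summands are independent and uniformly sub-Gaussian, so $\zeta_j$ has mean zero and $\Pr[|\zeta_j|>s]\le2e^{-cns^2}$. Choose $\tau_j=C_1\sqrt{(\log j)/n}$ with $C_1$ so large that
\begin{equation}
\label{eq:tail}
\E\big[\zeta_j^2\,\mathbf 1\{|\zeta_j|>\tau_j/2\}\big]\le C/(nj^2).
\end{equation}
Use soft thresholding \citep{donoho1994}: $\tilde t_j=\operatorname{sign}(t_j+\zeta_j)(|t_j+\zeta_j|-\tau_j)_+$. Only finitely many $\tilde t_j$ are nonzero, as $\tau_j\to\infty$. Let $f^0$ be the projection of $\sum_j\tilde t_je_j$ onto $\ball(1)$. The projection increases neither the risk nor the variance.

\emph{Risk.} If $|\zeta_j|\le\tau_j/2$, then $|\tilde t_j-t_j|\le\min(|t_j|,2\tau_j)$. Otherwise $|\tilde t_j-t_j|\le3|\zeta_j|$. By \eqref{eq:tail}, the risk is at most
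\[
\frac Cn+\sum_j\min(|t_j|,2\tau_j)^2\le\frac Cn+\sup_j\min\big(a_j^2,\;2C_1a_j^{1-\gamma/2}n^{-1/2}\big)=O\big(n^{-2/(2+\gamma)}\big).
\]
The last step uses the first term of the minimum when $a_j\le n^{-1/(2+\gamma)}$, and the second otherwise. So we may take $\eps\asymp n^{-1/(2+\gamma)}$, which gives $\eps^2\gtrsim n^{-1/2}$.

\emph{Variance.} If $|t_j|\le\tau_j/2$, then $|\tilde t_j|\le|\zeta_j|\mathbf 1\{|\zeta_j|>\tau_j/2\}$. These coordinates contribute $O(1/n)$ in total, by \eqref{eq:tail}. Each other coordinate contributes $O(1/n)$, because soft thresholding is $1$-Lipschitz. If there are $M$ of them, then $\sum_j|t_j|\le1$ forces $M\sqrt{\log(M+1)}=O(\sqrt n)$, so $M=O(\sqrt{n/\log n})$. Thus $\operatorname{Var}(f^0)=O((n\log n)^{-1/2})=o(\eps^2)$ uniformly over $\T$, and \eqref{eq:junk} completes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:transfer}}
\label{apx:transfer}

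\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $T=H$ if $\T$ contains cubes, and $T=2\T$ otherwise. Then $\wf\emptyset-t\in T$, because $\wf\emptyset$ is a convex combination of outputs. The proof of Theorem~\ref{thm:main} establishes \eqref{eq:goal} with $\omega_T$ in place of $\omega$.

Let $\Psi=\Pi_W(\wf\emptyset-t_0)$, and define $\Psi^{(i)}$ in the same way from $f^{(i)}$. Lemmas~\ref{lem:proj} and~\ref{lem:error} give
\[
\E\ip\Psi g=\E\ip\Delta g+\E\ip{\wf\emptyset-t}g\ge\frac w2-\sqrt2(\omega_T+\eps)\ge\frac w4 .
\]
Since $\Pi_W$ is linear, Lemma~\ref{lem:score} and Proposition~\ref{prop:delete} give
\[
\E\ip\Psi g=\sqrt\beta\sum_i\E\ip{\wf{\{i\}}}{\Gamma s_i}=\sqrt\beta\;\E\ip{f(x)-\wf\emptyset}{L(x)}.
\]
We have $\E V\le\eps^2$, and $\E\|L(x)\|^2\le NJr^2$ by \eqref{eq:two}. So the correlation is at least $w/(4\eps r\Lambda)\ge\frac14\sqrt{c_0(1-p)\eta}$.
\end{proof}

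\begin{proof}[Proof of Theorem~\ref{thm:priors}]
\textbf{Proof of (a).} Let $M(a)$ be the mean of $\Pi_W(\wf\emptyset-t_0)$ under the task $t_0+a$. For unit vectors $e,a'\in W$, equations \eqref{eq:deriv} and \eqref{eq:score} and Proposition~\ref{prop:delete} give
\[
\ip e{M'(a)a'}=\sqrt\beta\sum_i\E\big[\ip e{\wf{\{i\}}}\ip{s_i}{a'}\big]\le\Lambda\Big(\sum_i\E\ip e{\wf{\{i\}}}^2\Big)^{1/2}.
\]
Maximize over $a'$, square, and sum over $e$ in an orthonormal basis. Averaging over the task gives $\E\|M'(\Delta)\|_F^2\le\Lambda^2\,\E B_1$.

Let $Y=\Delta+g/\sqrt{Jm}$. The law of $\Delta$ given $Y$ satisfies the Poincar\'e inequality with $\tau=Jm$. Applying it to each coordinate of $M$ gives
\[
\E\big\|M(\Delta)-\E[M(\Delta)\mid Y]\big\|^2\le\frac{\Lambda^2\,\E B_1}{Jm}=\frac{n\,\E B_1}{(1-p)\,m}.
\]
By Jensen's inequality, $\E\|M(\Delta)-\Delta\|^2\le\eps^2$. The estimator $\E[M(\Delta)\mid Y]$ has mean squared error at least $4\eps^2$. By the triangle inequality, the left side above is therefore at least $\eps^2$. Since $\E V\le\eps^2$, the claim follows.

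\textbf{Proof of (b).} Put $F_j=\ip{f(x)-t_0}{e_j}$, $X_{ij}=\xi_ie_j(u_i)$ and $a_j=\E[F_jg_j]/\sqrt{v_j}$. For fixed $j$, the $X_{ij}$ are independent, have mean zero and variance one, and are independent of $g$ and $x$. Lemma~\ref{lem:score}, applied to $\Psi=\E_x[F_j]\,e_j$, gives $a_j=\sum_i\E[F_jX_{ij}]$. When $x_i=-1$, $F_j$ is independent of $X_{ij}$. Therefore
\begin{equation}
\label{eq:corr}
\sum_i\E[F_jX_{ij}]=\sum_i\E[F_j\bar x_iX_{ij}]=a_j,\qquad\sum_i\E[F_j\phi_iX_{ij}]=a_j/\sqrt\beta .
\end{equation}
Apply Bessel's inequality to the $j$-th coordinate of $\wf\emptyset-t$, using the orthonormal pair $g_j$ and $N^{-1/2}\sum_iX_{ij}$. Apply it also to the degree-1 part of $F_j$, using $N^{-1/2}\sum_i\phi_iX_{ij}$. Summing over $j$ gives
\[
\E\|\wf\emptyset-t\|^2\ge\sum_j\Big(v_j(1-a_j)^2+\frac{p\,a_j^2}n\Big),\qquad\E B_1\ge\frac{1-p}n\sum_ja_j^2 .
\]
If $\E B_1=0$, then all $a_j$ vanish and the risk is at least $\Err(0)>\Err(\eta n)$, which is excluded. So $\bar Q>0$. Put $m=n/(p+(1-p)/\bar Q)$. Using \eqref{eq:basic} and $\E V=\E B_1/\bar Q$, and then minimizing over each $a_j$,
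\[
\Err(\eta n)\ge\E\Risk(t)\ge\sum_j\Big(v_j(1-a_j)^2+\frac{a_j^2}m\Big)\ge\Err(m).
\]
As $\Err$ is strictly decreasing, $m\ge\eta n$. This rearranges to \eqref{eq:sharp}.

For \eqref{eq:rigid}, let $\kappa_j=(v_j^{-1}+n)^{-1}$ and
\[
f^\circ(x)=t+\sum_j\kappa_j\Big(\sum_i\bar x_iX_{ij}-\frac{g_j}{\sqrt{v_j}}\Big)e_j .
\]
This is a linear datamodel with coefficients $\theta_i^\circ$. We have $\E\|f^\circ-t\|^2=\sum_j\kappa_j^2(n+v_j^{-1})=\Err(n)$. By \eqref{eq:corr},
\[
\E\ip{f-t}{f^\circ-t}=\sum_j\kappa_j\big(a_j-(a_j-1)\big)=\Err(n).
\]
Hence $\E\|f-f^\circ\|^2=\E\Risk(t)-\Err(n)$. Expanding the left side by Parseval's identity in $x$ and dropping the degree-0 term gives \eqref{eq:rigid}.
\end{proof}

\end{document}
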